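# Tight Worst-Case Bounds for Forecasting Monotone Outcomes from Incomplete Match Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Durvasula et al. forecast kidney exchange outcomes with random forests trained on the pairs that have already left the pool. They support the method by bounding the distributional shift of this match record near steady-state. We determine how much accuracy steady-state can guarantee.

Suppose that arrivals and their outcomes are i.i.d., the features are independent, and the match probability is a monotone decision tree of depth $\Delta$. An arbitrary fraction $\epsilon\le 1/2$ of the arrivals is missing from the record. In the limit of large samples, deep trees and high dimension, a CART forest that tries at least a third of the features at each node has worst-case mean absolute error
$$\Theta\big(\min\{1,\ \epsilon\Delta,\ \epsilon\sqrt{\Delta\log(1/\epsilon)}\}\big),$$
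whereas exhaustive search attains $\Theta(\epsilon)$. The lower bound holds for standard Gaussian features and for any common split criterion applied to one feature at a time. In particular, withholding a fraction of order $1/\sqrt{\Delta\log\Delta}$, selected by features alone, can cause constant error. We also give a polynomial-time tree that uses the features of the waiting pairs and has limiting error $O(\min\{1,\epsilon\sqrt\Delta\})$. Statistical query algorithms of polynomial complexity can improve on this only by a factor depending on their exponent.

## 1 Introduction

A patient who joins a kidney exchange would like to know the chance of receiving a transplant. [Durvasula *et al.*, 2022] estimate this chance with a random forest trained on the *match record*, the list of pairs that have departed. They then explain the forest with SHAP values in order to audit the matching policy. The record omits everyone who is still waiting, and the policy decides who those pairs are.

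To address this, they treat the record as an arbitrary subset containing a fraction $\alpha$ of the arrivals, and call $\alpha$ the steady-state parameter. Their Theorem 5.1 states that, for Gaussian features, few projections of such a subset differ much from those of the arrivals. The bound improves as $\alpha\to1$ and as the dimension grows. It is natural to hope for a corresponding guarantee on the forecasts, with error of order $\epsilon=1-\alpha$. We show that there is none, even when the match probability is itself a monotone decision tree, and we find the best guarantee that does hold.

The closest positive result is due to [Blanc *et al.*, 2022], who study greedy trees when an adversary may *replace* training points. For deterministic monotone targets of depth $\Delta$ on independent binary features, their theorem gives error $O(\epsilon\Delta)$. They show that their noise tolerance is nearly optimal by inserting points, which a matching policy cannot do. On the negative side, [Dachman-Soled *et al.*, 2015] show that flipping an $O(\sqrt{\log\Delta/\Delta})$ fraction of the labels can make a monotone function of $\Delta$ bits uncorrelated with every bit. For missing data, we locate the breakdown point at $\Theta(1/\sqrt{\Delta\log\Delta})$. This is nearly the square root of the previously guaranteed tolerance $1/\Delta$. It is also a factor $\log\Delta$ below the label-flipping example, although every entry of our record is correct.

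We make four contributions. All assume i.i.d. arrivals and outcomes, independent features, and a monotone match probability of depth $\Delta$.

- We construct an example with Gaussian features on which forests that score one feature at a time have error of order $\min\{1,\epsilon\Delta,\epsilon\sqrt{\Delta\log(1/\epsilon)}\}$ or more. The example needs a dimension that is large relative to $\Delta$ and the forest's depth (Theorem 3.1).
- We prove that deep CART forests with enough data attain this order against every choice of record (Theorem 4.1 and Corollary 4.2).
- We remove the logarithm with a polynomial-time tree that also uses the waiting pool, and we give a matching statistical query lower bound (Section 5).
- We show that in the first example, marginal SHAP analysis of the forest gives almost no importance to the features that determine the outcome (Section 6).

## 2 Preliminaries

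### 2.1 Arrivals and Records

There are $n$ arrivals $(X^{(j)},Y^{(j)})$, drawn independently from a law $P$ on $\mathbb R^d\times\{0,1\}$. The vector $X$ holds the features of a pair, and $Y=1$ if the pair is eventually matched. The learning target is $f(x)=\Pr[Y=1\mid X=x]$.

A *test* is an indicator $\mathbf 1[x_i>t]$. Let $\mathcal M_\Delta$ consist of the functions $\mathbb R^d\to[0,1]$ that are nondecreasing in each coordinate and are computed by a decision tree of tests with depth at most $\Delta$. We call $P$ an *instance* if the coordinates of $X$ are independent and $f\in\mathcal M_\Delta$.

Throughout, $\Delta\ge1$ is an integer and $0<\epsilon\le1/2$. An *$\epsilon$-record* is a set $R\subseteq[n]$ with $|R|\ge(1-\epsilon)n$. It may depend on all features and outcomes, but not on the learner's random choices. The other arrivals form the *pool*. As in [Durvasula *et al.*, 2022], a forecast $\hat f$ is judged on a new arrival:
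$$\mathrm{MAE}(\hat f)=\mathbb E_X|\hat f(X)-f(X)|.$$
The letters $c$ and $C$ denote positive absolute constants, and
$$\Psi(\epsilon,\Delta):=\min\big\{1,\ \epsilon\Delta,\ \epsilon\sqrt{\Delta\log(1/\epsilon)}\big\}.$$

### 2.2 Forests

A *marginal tree* is trained on the record, or on a resample of it drawn without looking at the features. Each node is processed as follows.

1. Draw a uniformly random ordering of $[d]$. Its first $q$ features are the candidates.
2. Apply one rule, common to all features, to each candidate. The rule sees the (feature value, label) pairs at the node. It returns a threshold and a score, or declares the candidate unusable.
3. Split on the usable candidate of highest score, breaking ties by the ordering. If there is none, pass the node unchanged to the next level.

Growth may stop according to the level, the labels at the node and the winning score. Leaves output values in $[0,1]$. A *marginal forest* is an average of marginal trees. This includes the forests of [Breiman, 2001] with any of the usual impurity criteria.

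A *CART forest of depth $D$* is the following special case. Each tree uses the record or a bootstrap sample of it and is grown for $D$ levels. The threshold and score come from the largest reduction in squared error among splits with training points on both sides. For binary labels this is the Gini criterion. Leaves output their training means.

## 3 A Lower Bound Near Steady-State

### 3.1 A Small Example

Let $X\sim\mathcal N(0,I_d)$, and let a pair be matched exactly when $X_1,X_2>0$ or $X_3,X_4>0$. Suppose the record contains the pairs for which exactly two of these four features are positive, so that $\alpha\approx3/8$. Among recorded matches, the set of positive features is $\{1,2\}$ or $\{3,4\}$. Among recorded non-matches it is one of the other four sets of size two.

In both classes every sign is unbiased. Each relevant feature, taken alone, therefore looks exactly like each of the $d-4$ irrelevant ones. When $d$ is large, the forest rarely splits on it.

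### 3.2 The General Construction

To obtain the same effect with $\alpha$ close to one, we need a monotone function whose correlations with single features are as small as its depth permits. We build one from subcritical percolation on a family of binary trees. A duality argument then cancels all of these correlations by deletions alone. Finally, a symmetry argument converts the cancellation into a finite-sample bound. This last step adapts the coupling that [Tan *et al.*, 2024] introduced for Boolean features.

**Theorem 3.1.** *For every $\epsilon$, $\Delta$ and $d>\Delta^2$, there are an instance with $X\sim\mathcal N(0,I_d)$ and a rule that withholds arrivals independently, each with overall probability at most $\epsilon/2$, with the following property. For every marginal forest with at most $D$ splits per path, conditionally on any nonzero record size,*
$$\mathbb E\,\mathrm{MAE}\ \ge\ c\,\Psi(\epsilon,\Delta)-\beta,\qquad \beta:=\frac{\Delta^2D}{d-\Delta^2}.$$
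*If $\Delta\ge2$ and $\epsilon\ge C/\sqrt{\Delta\log\Delta}$, then the outcome is a deterministic function of the features, the rule uses only the features, and $\mathbb E\,\mathrm{MAE}\ge1/4-\beta$.*

The proof is in Appendix A. The law of a recorded pair is within total variation distance $\epsilon/2$ of $P$, so none of its projections is shifted by more than $\epsilon/2$. Nevertheless, for large $\Delta$ and $d$, the forest misses the benchmark $\mathrm{MAE}<0.2$ of [Durvasula *et al.*, 2022] with $\alpha$ arbitrarily close to one. Additional dimensions improve their shift bound, but they strengthen our lower bound.

For fully grown trees, whose splits leave training points on both sides, one may take $D=n$. If the features are replaced by their signs, one may take $D=\log_2n$ for such trees.

## 4 A Matching Upper Bound

Inside any cell of a tree, a monotone target is correlated with a certain additive score. This follows from the inequality of [O'Donnell *et al.*, 2005]. The score has range $O(\Delta)$, and inserted points could sit at its extremes. Withheld points are real arrivals, so they obey its sub-Gaussian tail at scale $\sqrt\Delta$. This is the resilience principle of robust statistics [Steinhardt *et al.*, 2018]. We combine it with the potential argument of [Kearns and Mansour, 1996].

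Write
$$\rho:=\Delta^2\,4^D\sqrt{(D+2^\Delta)\log(2nd)/n}.$$

**Theorem 4.1.** *For every instance and every $\epsilon$-record, a CART forest of depth $D$ with $q$ candidates per node satisfies*
$$\mathbb E\,\mathrm{MAE}\le C\Big(\Psi(\epsilon,\Delta)+\Delta\sqrt{\frac{d}{qD}}+\rho\Big).$$

The proof is in Appendix B. Define the *limiting error* of a method as
$$\limsup_{D\to\infty}\ \limsup_{n\to\infty}\ \sup\ \mathbb E\,\mathrm{MAE},$$
where the supremum is over instances with $d\le n$ and over $\epsilon$-records.

**Corollary 4.2.** *CART forests with $q\ge d/3$ have limiting error $\Theta(\Psi(\epsilon,\Delta))$.*

*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, apply Theorem 3.1 with $d=n$, and release every pair if more than $\epsilon n$ would be withheld. By the Chernoff bound, this happens with probability at most $e^{-\epsilon n/6}$. □

The limiting error is therefore zero on complete data, and it tends to zero when $\epsilon=o(1/\sqrt{\Delta\log\Delta})$. It is bounded away from zero when $\epsilon=\Omega(1/\sqrt{\Delta\log\Delta})$.

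## 5 Improving on the Forest

Without a limit on computation, the loss need not depend on $\Delta$. The minimum-distance method of [Yatracos, 1985] gives the following baseline.

**Proposition 5.1.** *The best limiting error of any estimator lies between $\epsilon/4$ and $3\epsilon$.*

Part of the gap can be closed efficiently, because an exchange knows the features of the pairs in its pool. A *pair tree* is grown for $D$ levels. At each level, it cuts every cell that contains an arrival into at most four parts using two tests. The tests maximize the sum of two reductions in total squared error:

- the reduction for the outcome, over the recorded pairs in the cell;
- the reduction for the indicator of being in the pool, over all arrivals in the cell.

A leaf outputs its mean recorded outcome, or $0$ if it has none. Training takes time polynomial in $n$, $d$ and $D$. The second reduction detects a pool that is concentrated in the tails of an additive score. Second moments play a similar role in the outlier removal of [Klivans *et al.*, 2009].

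**Theorem 5.2.** *For every instance and every $\epsilon$-record, the pair tree satisfies*
$$\mathbb E\,\mathrm{MAE}\le5\epsilon\sqrt\Delta+C\big(\Delta^{3/2}/\sqrt D+\rho\big).$$

The remaining factor $\sqrt\Delta$ is unavoidable in the statistical query model [Kearns, 1998]. Let $\tilde Y$ equal $Y$ for a recorded pair and $\star$ for a waiting pair. An algorithm in this model adaptively submits functions $\varphi(x,\tilde y)\in[-1,1]$. It receives $\mathbb E\varphi(X,\tilde Y)$ up to an additive tolerance $\theta$.

**Theorem 5.3.** *Let $r\ge1$ be an integer and let $d\ge10\Delta^4$. Suppose an algorithm makes at most $J$ queries, where $J/\theta^2\le(d/\Delta^2)^{r+1}/40$. Then there are an instance with $X\sim\mathcal N(0,I_d)$, a rule that withholds an arrival with overall probability $\epsilon/2$, and valid answers for which*
$$\mathbb E\,\mathrm{MAE}\ge c\min\{1,\ 5^{-r}\epsilon\sqrt\Delta\}.$$

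In particular, the bound applies for large $d$ whenever $J/\theta^2\le d^r$. Its proof is the method of [Dachman-Soled *et al.*, 2015], applied to our percolation function. Their bound for monotone juntas has a better dependence on $r$ but loses a logarithm, so it would not match Theorem 5.2. The three results of this section are proved in Appendix C.

## 6 Consequences for SHAP Analysis

Consider marginal SHAP values with the arrival law as background. For a model $h$, these are
$$\phi_i(h;x)=\mathbb E\big[h(x^{S\cup\{i\}})-h(x^S)\big].$$
Here $S$ is the set of predecessors of $i$ in a random ordering. The point $x^S$ agrees with $x$ on $S$ and with an independent arrival $X'$ elsewhere.

**Corollary 6.1.** *In the deterministic case of Theorem 3.1, the outcome is a function of the first $k\le\Delta^2$ features, and the forest $\hat f$ satisfies*
$$\sum_{i\le k}\mathbb E|\phi_i(\hat f;X)|\le k\beta,\qquad\text{whereas}\qquad\sum_{i\le k}\mathbb E|\phi_i(f;X)|\ge\frac38.$$

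*Proof.* The point $X^S$ is a standard Gaussian vector independent of the forest. By Lemma A.3, its path in a given tree avoids the first $k$ features with probability at least $1-\beta$. In that case $X^{S\cup\{i\}}$ reaches the same leaf for every $i\le k$. This proves the first bound.

For the second, $\sum_{i\le k}\phi_i(f;x)=f(x)-\mathbb Ef$. The function $f$ is Boolean with mean in $[1/4,3/4]$, so $\mathbb E|f-\mathbb Ef|\ge3/8$. □

An audit of the forest can thus overlook every feature that decides who is matched.

## 7 Discussion

For monotone targets of depth $\Delta$ on independent features, we have determined up to constants the worst-case accuracy that the steady-state parameter guarantees for a CART forest. A guarantee of order $1-\alpha$ requires further assumptions about the outcome function, the dimension, or which pairs wait.

Our results concern the arbitrary-subset model of the record. We do not claim that a fielded policy produces the exact cancellation in Theorem 3.1, and our constants are too weak to give numerical conclusions for twenty or thirty features. The upper bounds require samples exponential in the tree depth, and they treat outcomes as independent although real pairs compete for donors. It remains open how much amplification maximum-weight matching itself can cause.

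## A Proofs of Results from Section 3

Let $\sigma$ be uniform on $\{\pm1\}^k$, and write $g_S=\mathbb E[g(\sigma)\prod_{i\in S}\sigma_i]$ for the Fourier coefficients of $g$.

### A.1 The Outcome Function

The following function is a variant of the classical Tribes function in which terms share their prefixes.

**Lemma A.1.** *For every $\Delta$ there are $k\le\Delta^2$ and a nondecreasing $g:\{\pm1\}^k\to\{0,1\}$ of decision tree depth at most $\Delta$ such that*
$$\frac14\le\mathbb Eg\le\frac34,\qquad\sum_{S\ne\emptyset}3^{-|S|}g_S^2\le\frac{300}{\Delta},\qquad\max_i|g_{\{i\}}|\le\frac{200}{\Delta}.$$

*Proof.* For $\Delta<384$, take $g=(1+\sigma_1)/2$. Otherwise let $m$ be the largest power of two with $6m\le\Delta$, so that $m\ge64$ and $m>\Delta/12$.

Take $m$ complete binary trees, each with $m/2$ leaves. Give every vertex two bits, for a total of $k=2m(m-1)\le\Delta^2$. A vertex is *open* if both its bits are $+1$. It is *reached* if it and all its ancestors are open. A root-to-leaf path has $\log_2m$ vertices, so a leaf is reached with probability $m^{-2}$.

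Let $N_t$ count the reached leaves of tree $t$. Put $\chi_t=\mathbf 1[N_t\ge1]$, $N=\sum_tN_t$ and $g^0=\mathbf 1[N\ge1]$.

*Mean.* We have $\mathbb EN_t=1/(2m)$ and $\mathbb EN=1/2$. Condition on a given leaf being reached. For each $h\ge1$, at most $2^{h-1}$ leaves of its tree need exactly $h$ further open vertices. The conditional mean of $N$ is therefore at most
$$1+\sum_{h\ge1}2^{h-1}4^{-h}+\tfrac12=2.$$
Thus $\mathbb EN^2\le1$. The second moment inequality and Markov's inequality give $1/4\le\mathbb Eg^0\le1/2$.

*Fourier weight.* Let $\sigma'$ be a copy of $\sigma$ with correlation $1/3$ in each coordinate, independently across coordinates. A vertex is open in both copies with probability $1/9$. Suppose the paths to two leaves share $j$ vertices. Then the first leaf is reached in $\sigma$ and the second in $\sigma'$ with probability $m^{-4}(16/9)^j$. Within one tree, at most a fraction $2^{1-j}$ of the ordered pairs of leaves share exactly $j$ vertices. Hence
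$$\mathbb E[\chi_t(\sigma)\chi_t(\sigma')]\le\mathbb E[N_t(\sigma)N_t(\sigma')]\le\frac1{4m^2}\sum_{j\ge1}2^{1-j}\Big(\frac{16}9\Big)^j=\frac4{m^2}.$$
Set $a=\mathbb E[(1-\chi_t(\sigma))(1-\chi_t(\sigma'))]$ and $b=(1-\mathbb E\chi_t)^2$. Then $a,b\in[0,1]$ and $a-b\le4/m^2$. Since the trees are independent,
$$\sum_{S\ne\emptyset}3^{-|S|}(g^0_S)^2=\mathrm{Cov}\big(g^0(\sigma),g^0(\sigma')\big)=a^m-b^m\le\frac4m.$$
Flipping a bit $i$ of tree $t$ changes $g^0$ only if $\chi_t=1$ before or after the flip. This gives $|g^0_{\{i\}}|\le\mathbb E\chi_t\le1/(2m)$.

*Depth.* Let $g=1$ if some leaf is reached or at least $m$ vertices are reached, and let $g=0$ otherwise. This function is nondecreasing. To evaluate it, put the roots in a queue, examine queued vertices one at a time, and append the children of each open vertex. Output $1$ on finding an open leaf or an $m$-th open vertex. Output $0$ if the queue empties first. Fewer than $3m$ vertices are examined, so the depth is at most $6m\le\Delta$.

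We have $g\ne g^0$ only if this search finds $m$ open vertices. Every examined vertex has fresh bits, so Chebyshev's inequality gives
$$\Pr[g\ne g^0]\le\Pr[\mathrm{Bin}(3m,1/4)\ge m]\le9/m.$$
Since $g\ge g^0$, it follows that $1/4\le\mathbb Eg\le3/4$. It also follows that $|g_{\{i\}}|\le10/m$. By Parseval's identity and the triangle inequality,
$$\sum_{S\neq\emptyset}3^{-|S|}g_S^2\le\big(2/\sqrt m+3/\sqrt m\big)^2=25/m.$$
Substituting $m>\Delta/12$ completes the proof. □

### A.2 Cancelling Correlations by Deletion

We use two standard inequalities. Harris's inequality states that $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG$ for nondecreasing $F$ and $G$ on the cube. Khintchine's inequality gives $\mathbb E|\langle a,\sigma\rangle|\ge\|a\|_2/2$. The division into blocks below is borrowed from [Montgomery-Smith, 1990].

**Lemma A.2.** *Let $F:\{\pm1\}^k\to[0,1]$ be nondecreasing with $\mathbb EF\ge1/4$, and put $b=\mathbb E[F(\sigma)\sigma]$. Suppose $r\ge1$ is an integer, $0<\eta\le2^{-r}$, and*
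$$\|b\|_2^2/r+\|b\|_\infty^2\le\eta^2/64.$$
*Then some function $s$ satisfies $0\le s\le F$, $\mathbb E[F-s]\le\eta$ and $\mathbb E[s(\sigma)\sigma]=0$.*

*Proof.* As $s$ ranges over the functions that meet the first two conditions, the vectors $\mathbb E[s\sigma]$ form a compact convex set. By the separation theorem, it suffices to find, for each $a\in\mathbb R^k$, one such $s$ with $\mathbb E[s\langle a,\sigma\rangle]\le0$.

Divide $[k]$ into blocks $B_1,\dots,B_r$, some possibly empty, by adding each coordinate to the block with the smallest current sum of $b_i^2$. Every block then has
$$\sum_{i\in B_t}b_i^2\le\|b\|_2^2/r+\|b\|_\infty^2\le(\eta/8)^2.$$
Write $a_i^+=\max\{a_i,0\}$ and $\operatorname{sgn}0=0$, and define
$$L_t=\sum_{i\in B_t}a_i^+\sigma_i,\qquad L=\sum_tL_t,\qquad A=\sum_t\|a^+_{B_t}\|_2,\qquad h=\prod_t(1+\operatorname{sgn}L_t).$$
We have $0\le h\le2^r$ and $\mathbb Eh=1$. Thus $s=F\cdot(1-\eta h)$ meets the first two conditions.

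The function
$$hL=\sum_t2\max\{L_t,0\}\prod_{t'\ne t}(1+\operatorname{sgn}L_{t'})$$
is nondecreasing, and its mean is $\sum_t\mathbb E|L_t|\ge A/2$. Harris's inequality gives $\mathbb E[FhL]\ge A/8$. Cauchy–Schwarz within each block gives $\mathbb E[FL]\le\eta A/8$. Hence $\mathbb E[sL]\le0$.

If $a_i<0$, then $h$ does not depend on $\sigma_i$. So $s$ is nondecreasing in $\sigma_i$, and $a_i\mathbb E[s\sigma_i]\le0$. Adding these terms to $\mathbb E[sL]$ gives $\mathbb E[s\langle a,\sigma\rangle]\le0$. □

We now define the instance. Take $g$ from Lemma A.1, and set
$$\delta=\min\big\{1,\ 10^{-4}\epsilon\Delta,\ 10^{-4}\epsilon\sqrt{\Delta\log(1/\epsilon)}\big\},\qquad F_1=\tfrac12+\delta\big(g-\tfrac12\big),\qquad F_0=1-F_1.$$
For $i\le k$, let $\sigma_i=1$ if $X_i>0$ and $\sigma_i=-1$ otherwise. Put $f(X)=F_1(\sigma)$. Then $f\in\mathcal M_\Delta$, and both $F_0$ and $F_1$ have mean at least $1/4$.

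Choose $\eta=\epsilon/4$ and $r=\lfloor\log_2(4/\epsilon)\rfloor\ge\log(1/\epsilon)$. For $b=\mathbb E[F_1\sigma]$, Lemma A.1 gives
$$\frac{\|b\|_2^2}r+\|b\|_\infty^2\le\frac{900\,\delta^2}{r\Delta}+\frac{40000\,\delta^2}{\Delta^2}\le40900\cdot10^{-8}\epsilon^2<\frac{\eta^2}{64}.$$
Lemma A.2 therefore applies to $F_1$, and it applies to $F_0$ after all signs are reversed. Call the resulting functions $s_1$ and $s_0$.

Record an arrival $(X,Y)$ with probability $s_Y(\sigma)/F_Y(\sigma)$. The denominator is almost surely positive. The overall probability of withholding is $\sum_y\mathbb E[F_y-s_y]\le\epsilon/2$.

### A.3 The Forest Misses the Relevant Features

**Lemma A.3.** *Condition on any nonzero record size, and consider a marginal tree with at most $D$ splits per path. The path of a fresh $X\sim\mathcal N(0,I_d)$ contains a split on a feature in $[k]$ with probability at most $kD/(d-k+1)\le\beta$.*

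*Proof.* Given their number, the recorded pairs are i.i.d. Among those with label $y$, the vector $\sigma$ has density proportional to $s_y$, so each of its coordinates is unbiased. The magnitudes $|X_i|$ and the features beyond $k$ are independent of $\sigma$, of the label and of the decision to record.

Fix $i\le k$ and let $S_i=\{i,k+1,\dots,d\}$. By the preceding paragraph, the entries of the record in the columns $S_i$ are independent standard Gaussians, independent of the labels. The same holds for the coordinates $S_i$ of the fresh point.

Attach the random orderings in advance to all possible node positions. Let $T_i$ be the tree grown with the same resample and orderings, but with candidates outside $S_i$ declared unusable. This tree reads only the labels and the columns $S_i$. By symmetry, all features of $S_i$ are equally likely to appear on the path of $X$ in $T_i$. Feature $i$ therefore appears among the first $D$ splits of that path with probability at most $D/(d-k+1)$.

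Now suppose that the first split on $[k]$ along the path in the actual tree uses feature $i$. Every winning candidate up to that point belongs to $S_i$, and it still wins when the candidates outside $S_i$ are removed. So the path in $T_i$ agrees with the actual path up to and including this split. A union bound over $i$ completes the proof. □

*Proof of Theorem 3.1.* Modify each tree to output $0$ as soon as a path meets a split on $[k]$. By Lemma A.3, the modified forest $\tilde f$ satisfies $\mathbb E|\tilde f(X)-\hat f(X)|\le\beta$.

Given the trained forest, $\tilde f(X)$ depends only on $X_{k+1},\dots,X_d$, so it is independent of $f(X)$. The variable $f(X)$ takes two values at distance $\delta$, each with probability at least $1/4$. Hence
$$\mathbb E\,\mathrm{MAE}(\hat f)\ge\delta/4-\beta,\qquad\text{where }\delta\ge10^{-4}\,\Psi(\epsilon,\Delta).$$

For the last assertion, let $C/\sqrt{\Delta\log\Delta}\le\epsilon\le1/2$. Then $\epsilon\Delta\ge C$. If $\epsilon\le\Delta^{-1/4}$, then $\epsilon\sqrt{\Delta\log(1/\epsilon)}\ge C/2$. Otherwise this quantity is at least $\Delta^{1/4}\sqrt{\log2}$, and $\Delta\log\Delta\ge4C^2$. In either case $\delta=1$ once $C$ is large enough. Then $Y=g(\sigma)$, so the recording probability is a function of $X$. □

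Finally, we justify the remark about signs in Section 3.2. Suppose every split leaves training points on both sides. Then $T_i$ has at most $n$ leaves, and no path repeats a feature. A leaf below $j$ splits is reached with probability $2^{-j}$. The expected number of splits is therefore the entropy of the leaf, which is at most $\log_2n$. This bound can replace $D$ in the symmetry argument.

## B Proofs of Results from Section 4

### B.1 An Additive Score

We use the following case of Theorem 3.1 in [O'Donnell *et al.*, 2005].

**Lemma B.1 (OSSS inequality).** *Let $z$ and $z'$ be independent draws from a finite product space, and let $z^{(i)}$ be $z$ with its $i$-th coordinate replaced by $z'_i$. Suppose a decision tree computes a real function $f$ and reads coordinate $i$ with probability $\pi_i$. Then*
$$\mathbb E|f(z)-f(z')|\le\sum_i\pi_i\,\mathbb E|f(z)-f(z^{(i)})|.$$

Fix a tree of depth at most $\Delta$ for $f\in\mathcal M_\Delta$. Let $V$ be the span of its tests and the constant function, so that $\dim V\le2^\Delta$.

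**Lemma B.2.** *For every product law on $\mathbb R^d$ there is a function $\ell=c_0+\sum_\tau c_\tau\tau\in V$, where $\tau$ ranges over the tests of the tree, such that:*

1. *$\mathbb E\ell=0$ and $\mathbb E|f-\mathbb Ef|\le\mathbb E[f\ell]$;*
2. *$|\ell|\le2\Delta$, $|c_0|\le2\Delta$ and $\sum_\tau|c_\tau|\le4\Delta$;*
3. *$\mathbb E\ell^2\le4\Delta$ and $\Pr[|\ell|>t]\le2e^{-t^2/(8\Delta)}$ for all $t\ge0$.*

*Proof.* Let $z_i(x_i)$ count the distinct tests on feature $i$ that $x_i$ passes. Then $f$ is a nondecreasing function of the independent variables $z_i=z_i(X_i)$. Simulate the tree by reading $z_i$ when feature $i$ is first tested. The reading probabilities satisfy $\sum_i\pi_i^2\le\sum_i\pi_i\le\Delta$.

Let $\zeta_i(x_i)=\mathbb E\operatorname{sgn}(z_i(x_i)-z_i')$. This is a centered, nondecreasing step function with values in $[-1,1]$, and it jumps only at thresholds of the tree. By monotonicity and the symmetry between $z_i$ and $z'_i$,
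$$\mathbb E|f(z)-f(z^{(i)})|=\mathbb E\big[(f(z)-f(z^{(i)}))\operatorname{sgn}(z_i-z'_i)\big]=2\,\mathbb E[f\zeta_i].$$
Set $\ell=2\sum_i\pi_i\zeta_i$. Part 1 follows from Lemma B.1 and Jensen's inequality. Part 2 holds because $|\zeta_i|\le1$, the jumps of $\zeta_i$ sum to at most $2$, and $c_0$ is the value of $\ell$ when all tests fail. Part 3 follows from independence and Hoeffding's inequality. □

### B.2 Sampling Error and Gains

Write $\nu[h]$ for the integral of $h$ against a measure $\nu$. Let $P_n$, $Q$, $H$ and $M$ put mass $1/n$ on each arrival, recorded pair, waiting pair and training point of a given tree, respectively. Thus $P_n=Q+H$, the mass of $H$ is at most $\epsilon$, and the mass of $M$ is at most $1$.

A *box* is a set defined by fixing the results of at most $2D$ tests. Let $\mathcal C$ consist of the sets $\{(x,y):x\in B,\ y=y_0,\ v(x)>0\}$, where $B$ is a box, $y_0\in\{0,1\}$ and $v\in V$. By Sauer's lemma, $\mathcal C$ cuts out at most
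$$K=2\,(2d(n+1))^{2D}(n+1)^{2^\Delta}$$
subsets of any $n$ points. For such a class, the Vapnik–Chervonenkis inequality bounds the expected uniform deviation of an empirical measure by $C\sqrt{\log(2K)/n}$ [Devroye and Lugosi, 2001]. Apply it to the arrivals and, conditionally on the record, to the bootstrap. This gives
$$\xi:=\sup_{\mathcal C}|P_n-P|+\sup_{\mathcal C}|M-Q|,\qquad\Delta^24^D\,\mathbb E\xi\le C\rho.$$

Put $Z=P-M-H=(P-P_n)+(Q-M)$. Let $B$ be a box, $\mu\in[0,1]$, and $v\in V$ with $|v|\le a$. Separating the two labels and integrating over level sets of $v$ gives, for all $t\ge0$,
$$\begin{aligned}|Z[\mathbf 1_B(y-\mu)v]|&\le2a\xi,\\ |(P_n-P)(B\cap\{|v|>t\})|&\le4\xi,\\ |(P_n-P)[\mathbf 1_Bv^2]|&\le4a^2\xi.\end{aligned}\tag{1}$$
These bounds are uniform, so $B$, $\mu$ and $v$ may depend on the data.

Next, let a cell $B$ have training mean $\mu_B$, and consider any partition of $B$. Let $u$ equal, on each part, the training mean of that part minus $\mu_B$. The reduction in squared error, or *gain*, is $G=M[\mathbf 1_Bu^2]$. Since $M[\mathbf 1_Bu]=0$, Cauchy–Schwarz shows that every union $A$ of parts satisfies
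$$|M[\mathbf 1_A(y-\mu_B)]|=\big|M\big[\mathbf 1_Bu\,(\mathbf 1_A-\tfrac12)\big]\big|\le\tfrac12\sqrt{M(B)\,G}.\tag{2}$$

### B.3 Proof of Theorem 4.1

By convexity, it suffices to treat one tree. Let $\Pi_j$ be its partition at level $j$, which consists of at most $4^D$ boxes. Let $G^*(B)$ be the largest gain of any single test in $B$, and put $G_j^*=\sum_{B\in\Pi_j}G^*(B)$. Define $f_j=\mathbb E[f\mid X\in B]$ and $\mu_j=\mu_B$ on each $B\in\Pi_j$. The tree outputs $\mu_D$.

Choose $j<D$ to minimize $G^*_j$. Conditioning on a box preserves independence of the features. So Lemma B.2 supplies a score $\ell_B$ for each $B\in\Pi_j$, where we take $\ell_B=0$ if $P(B)=0$. Let $\ell$ equal $\ell_B$ on $B$. Part 1 of the lemma gives
$$P[|f-f_j|]\le P[f\ell]=P[(y-\mu_j)\ell]=(M+H+Z)[(y-\mu_j)\ell].$$
The constant term of $\ell_B$ contributes nothing to the integral against $M$. By (2), the other terms contribute at most $2\Delta\sqrt{M(B)G^*(B)}$. Summing over cells with Cauchy–Schwarz and using (1), we obtain
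$$P[|f-f_j|]\le2\Delta\sqrt{G_j^*}+H[|\ell|]+4\Delta4^D\xi.$$

Since $f_D-f_j$ is the conditional expectation of $f-f_j$ given $\Pi_D$, we have $P[|f-f_D|]\le2P[|f-f_j|]$. Moreover $M[\mathbf 1_B(y-\mu_B)]=0$ on every leaf, so
$$P[|f_D-\mu_D|]=\sum_{B\in\Pi_D}\big|(H+Z)[\mathbf 1_B(y-\mu_B)]\big|\le\epsilon+2\cdot4^D\xi.$$
Together these bounds give
$$\mathrm{MAE}\le\epsilon+2H[|\ell|]+4\Delta\sqrt{G_j^*}+10\Delta4^D\xi.\tag{3}$$

We first bound the gain term. The realized gains over all levels sum to at most the squared error at the root, which is at most $1/4$. At each node, a fixed best feature is a candidate with probability $q/d$, independently of the past. Hence $\sum_{j'<D}\mathbb EG^*_{j'}\le d/(4q)$. By the choice of $j$,
$$\mathbb E\sqrt{G_j^*}\le\sqrt{d/(4qD)}.$$

It remains to bound the pool term. Since $H\le P_n$, part 3 of Lemma B.2 and (1) give
$$H(|\ell|>t)\le\min\{\epsilon,\ 2e^{-t^2/(8\Delta)}\}+4^{D+1}\xi.$$
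Integrate over $0\le t\le2\Delta$. The minimum contributes at most $2\epsilon\Delta$. With $t_0=\sqrt{8\Delta\log(2/\epsilon)}$, it also contributes at most
$$\epsilon t_0+\int_{t_0}^\infty2e^{-t^2/(8\Delta)}\,dt\le\epsilon t_0+\frac{4\Delta\epsilon}{t_0}\le C\epsilon\sqrt{\Delta\log(1/\epsilon)}.$$
Substitute these bounds into (3), take expectations, and recall that $\mathrm{MAE}\le1$. □

## C Proofs of Results from Section 5

### C.1 Proof of Proposition 5.1

Let $\mathcal T$ be the class of decision trees of depth at most $2\Delta$ with values in $[-1,1]$. Choose $\hat f\in\mathcal M_\Delta$ to minimize $\sup_{\psi\in\mathcal T}|Q[(y-\hat f)\psi]|$, up to an additive $1/n$.

For each label, all integrands in this proof are bounded and are constant on at most $2^{3\Delta}$ cells, each defined by at most $3\Delta$ tests. As in Appendix B.2, their integrals against $P_n$ and $P$ therefore differ by a uniform error with expectation $o(1)$.

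Since $P[(y-f)\psi]=0$ and $Q=P_n-H$, the objective at $f$ is at most $\epsilon+o(1)$. The same then holds at $\hat f$. Taking $\psi=\operatorname{sgn}(\hat f-f)\in\mathcal T$ gives $Q[|\hat f-f|]\le2\epsilon+o(1)$. Hence $P[|\hat f-f|]\le3\epsilon+o(1)$.

For the lower bound, take $f\equiv1/2\pm\epsilon/4$. In each case, independently withhold mass $\epsilon/2$ from the more likely label. The two instances produce the same law of observations, so one of them has expected error at least $\epsilon/4$. The record is an $\epsilon$-record with probability $1-o(1)$. □

### C.2 Proof of Theorem 5.2

Use the notation of Appendix B with $M=Q$. Let $G(B)$ be the combined gain of the chosen cut of $B$, and let $G_j=\sum_{B\in\Pi_j}G(B)$. Each of the two squared errors starts at no more than $1/4$, so some $j<D$ has $G_j\le1/(2D)$. The two tests may coincide, so $G_j^*\le G_j$. The derivation of (3) is valid at every level, and we apply it at this one.

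Fix $B\in\Pi_j$ with $P_n(B)>0$, and put $\epsilon_B=H(B)/P_n(B)$. Apply (2) to the measure $P_n$, with the pool indicator in place of the label. For any tests $\tau$ and $\tau'$, this gives
$$\big|(H-\epsilon_BP_n)[\mathbf 1_B\tau\tau']\big|\le\tfrac12\sqrt{P_n(B)G(B)}.$$
By Lemma B.2, $\ell_B^2$ is a constant plus a combination of such products, with total absolute coefficient at most $32\Delta^2$. Therefore
$$H[\mathbf 1_B\ell^2]\le\epsilon_BP_n[\mathbf 1_B\ell^2]+16\Delta^2\sqrt{P_n(B)G(B)}.$$
By (1), part 3 of Lemma B.2, and $P(B)\le P_n(B)+2\xi$,
$$P_n[\mathbf 1_B\ell^2]\le4\Delta P(B)+16\Delta^2\xi\le4\Delta P_n(B)+24\Delta^2\xi.$$
Summing over cells yields
$$H[\ell^2]\le4\Delta\epsilon+16\Delta^2\sqrt{G_j}+24\Delta^24^D\xi.$$
Finally, $|\ell|\le\sqrt\Delta+\ell^2/(4\sqrt\Delta)$, so
$$H[|\ell|]\le2\epsilon\sqrt\Delta+4\Delta^{3/2}\sqrt{G_j}+6\Delta^{3/2}4^D\xi.$$
Substituting into (3) and taking expectations proves the theorem. □

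### C.3 Proof of Theorem 5.3

Every polynomial $p$ of degree at most $r$ on the cube satisfies $\|p\|_2\le e^r\|p\|_1$ [O'Donnell, 2014, Theorem 9.22]. For the function $g$ of Lemma A.1, it follows that
$$|\mathbb E[(g-\mathbb Eg)p]|\le\sqrt{300\cdot3^r/\Delta}\;e^r\|p\|_1\le\kappa\|p\|_1,\qquad\kappa:=18\cdot5^r/\sqrt\Delta.$$
By the Hahn–Banach theorem, there is a function $\psi$ with $\|\psi\|_\infty\le\kappa$ such that $u=g-\mathbb Eg-\psi$ is orthogonal to all these polynomials.

Put $\eta=\epsilon/4$ and $\delta=\min\{1/2,\eta/\kappa\}$. Let the match probability be $F=\frac12+\delta(g-\frac12)\in[\frac14,\frac34]$, evaluated at the signs $\sigma$ of $k$ of the features. Withhold a matched pair with probability $(\eta+\delta\psi)/F$, and an unmatched pair with probability $(\eta-\delta\psi)/(1-F)$. Both lie in $[0,1]$, because $|\delta\psi|\le\eta\le1/8$. Given $X$, the observation $\tilde Y$ equals $\star$, $1$ and $0$ with respective probabilities
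$$2\eta,\qquad\mathbb EF-\eta+\delta u(\sigma),\qquad1-\mathbb EF-\eta-\delta u(\sigma).$$

Place the $k$ relevant features at a uniformly random tuple $I$ of distinct coordinates. Let $f_I$ be the resulting target and $P_I$ the law of $(X,\tilde Y)$. Let $P_0$ be the law obtained by dropping the terms $\delta u$.

For a query $\varphi$, let $w$ be the conditional expectation of $\varphi(X,1)-\varphi(X,0)$ given the signs of all $d$ features. Then $|w|\le2$ and $|\delta u|\le1$. By Cauchy–Schwarz in the Fourier basis,
$$(P_I[\varphi]-P_0[\varphi])^2=\big(\mathbb E[\delta u(\sigma_I)\,w]\big)^2\le\sum_{S\subseteq I,\ |S|>r}w_S^2.$$
Since $\Pr[S\subseteq I]\le(k/d)^{|S|}$, the right side has mean at most $4(k/d)^{r+1}$.

Let the oracle answer $P_0[\varphi]$ whenever this is valid, and $P_I[\varphi]$ otherwise. Fix the algorithm's random choices. Running it on the answers $P_0[\varphi]$ determines its queries and an output $\hat f_0$. Call $I$ *good* if all of these answers are valid for $P_I$. By Markov's inequality and a union bound, $I$ is good with probability at least
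$$1-4J(k/d)^{r+1}/\theta^2\ge0.9.$$

Two independent tuples $I$ and $I'$ are both good and disjoint with probability at least $0.8-k^2/d\ge0.7$. In that event the algorithm outputs $\hat f_0$ on both instances, while
$$\mathbb E|f_I-f_{I'}|=2\delta\,\mathbb Eg\,(1-\mathbb Eg)\ge3\delta/8.$$
By the triangle inequality, the error averaged over $I$ is at least $\frac12\cdot0.7\cdot\frac{3\delta}8\ge\frac\delta8$. Averaging over the algorithm's random choices and then fixing a worst tuple $I$ proves the theorem. □
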